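\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\mR}{{\mathbb R}}
\newcommand{\mS}{{\mathbb S}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\f}{{\operatorname{f}}}
\newcommand{\trace}{\operatorname{tr}}

\begin{document}

\title{A short proof of optimality for Fisher-Rao covariance paths of linear stochastic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ning proposed differential equations for the path that steers the state covariance of a linear stochastic system between two positive definite matrices at the least Fisher-Rao type cost, and solved them in the scalar case. We give a short, self-contained proof that a solution of these equations with the prescribed endpoints is the unique global minimizer, in every dimension and at every noise level. The proof differentiates the cost twice along an exponential interpolation and obtains a sum of three squares. The scalar closed forms then follow from one application of the intermediate value theorem. For Ning's weighted-least-squares cost, a two-dimensional example shows that the corresponding equations do not imply global optimality.
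\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\bx_t\in\mR^n$ obey $d\bx_t=A_t\bx_t\,dt+\sigma\,d\bw_t$, with $\bw_t$ a standard Wiener process. Its covariance satisfies
\begin{align}\label{eq:cov}
\dot P_t=A_tP_t+P_tA_t'+\sigma^2I.
\end{align}
To interpolate between positive definite matrices $P_0$ and $P_1$, Ning \cite{Ning} studied the problem
\begin{align}\label{eq:prob}
\min_{P_t,A_t}\left\{\int_0^1 \f_{P_t}(A_t)\,dt \;\Big|\; \eqref{eq:cov}\mbox{ holds with endpoints }P_0,P_1\right\}.
\end{align}
The choice $\f_P(A)=\trace(APA')$ gives the known Gaussian Schr\"odinger bridge. The new results of \cite{Ning} concern the costs
\begin{align*}
\f^{\rm info}_P(A)=\trace(P^{-1}APA'),\qquad
\f^{\rm wls}_\epsilon(A)=\|A_{\rm s}\|^2+\epsilon\|A_{\rm a}\|^2\quad(\epsilon>0).
\end{align*}
The central one, \cite[Prop.~2]{Ning}, states that a solution of a certain pair of matrix differential equations with the given endpoints is optimal for $\f^{\rm info}$. Its companion, \cite[Prop.~3]{Ning}, gives existence, uniqueness and closed forms when $n=1$.

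This paper gives short proofs of both. The argument for the first in \cite{Ning} derives the equations as stationarity conditions of a Hamiltonian. It does not compare a solution with other paths, and we know of no earlier proof that does so for $\sigma\ne0$. We make this comparison using the product rule and one integration by parts, and obtain uniqueness at the same time. The argument for the scalar case in \cite{Ning} counts the roots of two transcendental equations separately, in one case through a third derivative. Here no roots need to be counted.

The ideas behind the proof have clear precedents. Splitting $\f^{\rm info}$ into symmetric and skew-symmetric parts is how the case $\sigma=0$ is treated in \cite[Lemma~1]{NingNoiseless}. Trading a gradient drift for a potential and a boundary term is standard for Schr\"odinger bridges \cite{CGP}, and is stated on manifolds in \cite[Prop.~1]{Leger}. Convexity of the energy under geodesic interpolation comes from the theory of harmonic maps \cite{ES,Hartman}, and differentiation along exponential families of positive matrices is familiar from gauge theory \cite{DonaldsonNahm,DonaldsonASD}. No result of these papers is assumed below.

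Section \ref{sec:info} contains the two proofs. Sections \ref{sec:wls} and \ref{sec:example} address the analogous claim for $\f^{\rm wls}$ in \cite[Prop.~4]{Ning}, whose equations are necessary but not sufficient for a global minimum. Section \ref{sec:discussion} compares the proof with the Riemannian approach.

As for notation, $\mS^n$ and $\mS^n_{++}$ are the symmetric and the positive definite $n\times n$ matrices. A prime is a transpose, a dot is a derivative in $t$, and $\|\cdot\|$ is the Frobenius norm. We write $A_{\rm s}=\frac12(A+A')$ and $A_{\rm a}=\frac12(A-A')$, and often omit the subscript $t$.

\section{Information-geometry based covariance paths}\label{sec:info}

By a \emph{path} we mean an absolutely continuous map $[0,1]\to\mS^n_{++}$ with square-integrable derivative and endpoints $P_0,P_1$. A pair $(P,A)$ is \emph{admissible} if $A$ is square integrable and $P$ solves \eqref{eq:cov} almost everywhere with these endpoints. Such a $P$ is a path, since variation of constants gives $P_t\succeq T_tP_0T_t'$, where $T_t$ is the transition matrix of $A$. Allowing merely integrable $A$ would only add pairs of infinite cost.

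\subsection{On the optimal paths}

The first proposition is \cite[Prop.~2]{Ning}, with uniqueness added.

\begin{prop}\label{prop:info}
Let $P_0,P_1\in\mS^n_{++}$ and $\sigma\in\mR$. Suppose that $P,\Pi:[0,1]\to\mS^n$ solve
\begin{align}
\dot P&=-2P\Pi P+\sigma^2I,\label{eq:P}\\
\dot\Pi&=2\Pi P\Pi,\label{eq:Pi}
\end{align}
and that $P$ has endpoints $P_0,P_1$. Then $P$, together with $A=-P\Pi$, is the unique global minimizer of \eqref{eq:prob} for $\f^{\rm info}$. Moreover,
\begin{align}\label{eq:second}
\ddot P-\dot PP^{-1}\dot P+\sigma^4P^{-1}=0.
\end{align}
\end{prop}

\begin{proof}
By \eqref{eq:P}, the pair $(P,A)$ is admissible and $\dot PP^{-1}=\sigma^2P^{-1}-2P\Pi$. Differentiating this and substituting \eqref{eq:P} gives
\begin{align}\label{eq:equiv}
\frac{d}{dt}(\dot PP^{-1})+\sigma^4P^{-2}=2P(2\Pi P\Pi-\dot\Pi).
\end{align}
Both sides vanish by \eqref{eq:Pi}, and right multiplication by $P$ yields \eqref{eq:second}.

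Next we eliminate the system matrix. Let $(Q,B)$ be any admissible pair and put $C=Q^{-1/2}BQ^{1/2}$. Then
\[
4\f_Q^{\rm info}(B)=\|C+C'\|^2+\|C-C'\|^2,\qquad C+C'=Q^{-1/2}(\dot Q-\sigma^2I)Q^{-1/2}.
\]
The cross term in $\|C+C'\|^2$ is $-2\sigma^2\trace(Q^{-2}\dot Q)=2\sigma^2\frac{d}{dt}\trace Q^{-1}$. Hence
\begin{align}\label{eq:split}
4\int_0^1\f_Q^{\rm info}(B)\,dt=J(Q)+2\sigma^2\trace(P_1^{-1}-P_0^{-1})+\int_0^1\|C-C'\|^2dt,
\end{align}
where
\[
J(Q)=\int_0^1\trace\left((Q^{-1}\dot Q)^2+\sigma^4Q^{-2}\right)dt.
\]
The last term of \eqref{eq:split} vanishes exactly when $BQ$ is symmetric, that is, when $B=\frac12(\dot Q-\sigma^2I)Q^{-1}$ almost everywhere. This holds for $(P,A)$. It remains to show that $J(Q)>J(P)$ whenever $Q\ne P$.

Join $P$ to $Q$, for $0\le s\le1$, by the paths
\[
R=e^{sL}P=P^{1/2}(P^{-1/2}QP^{-1/2})^sP^{1/2},\qquad
L=P^{1/2}\log(P^{-1/2}QP^{-1/2})P^{-1/2}.
\]
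As a smooth function of $(P,Q)$, the matrix $L$ is absolutely continuous in $t$ with square-integrable derivative, and $L_0=L_1=0$. Put $N=R^{-1}$. From $\partial_sR=LR$ and the symmetry of $N$, we get
\begin{align}
\partial_sN&=-NL=-L'N,\nonumber\\
\partial_s(N\dot R)&=-NL\dot R+N(\dot LR+L\dot R)=N\dot LR.\label{eq:key}
\end{align}
Transposing \eqref{eq:key} gives $\partial_s(\dot RN)=R\dot L'N$. Therefore
\begin{align}
\frac12\frac{d}{ds}J(R)&=\int_0^1\trace\left(\dot RN\dot L-\sigma^4N^2L\right)dt,\label{eq:first}\\
\frac12\frac{d^2}{ds^2}J(R)&=\int_0^1\trace\left(R\dot L'N\dot L+\sigma^4L'N^2L+\sigma^4NL'NL\right)dt\nonumber\\
&=\int_0^1\left(\|N^{1/2}\dot LR^{1/2}\|^2+\sigma^4\|NL\|^2+\sigma^4\|N^{1/2}LN^{1/2}\|^2\right)dt.\label{eq:squares}
\end{align}
Differentiation under the integral is allowed because the integrand is quadratic in $(\dot P,\dot L)$, with coefficients smooth in $(s,P,L)$.

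At $s=0$, integration by parts turns \eqref{eq:first} into
\[
-\int_0^1\trace\left[\left(\frac{d}{dt}(\dot PP^{-1})+\sigma^4P^{-2}\right)L\right]dt=0.
\]
If $Q\ne P$, then $L$ is not constant, so \eqref{eq:squares} is positive for every $s$. Thus $J(Q)>J(P)$.
\end{proof}

Identity \eqref{eq:equiv} used only \eqref{eq:P}. So if a smooth path satisfies \eqref{eq:second} and we define $\Pi$ by \eqref{eq:P}, then \eqref{eq:Pi} holds and Proposition \ref{prop:info} applies.

\subsection{The scalar case}

For $n=1$, both $\f^{\rm info}$ and $\f^{\rm wls}$ equal $A^2$. The next proposition therefore contains \cite[Props.~3 and~5]{Ning}.

\begin{prop}\label{prop:scalar}
Let $n=1$ and $p_0,p_1,\sigma>0$. Then \eqref{eq:prob} with the cost $A^2$ has a unique solution, and its covariance has the form
\[
p_t=\begin{cases}
ae^{bt}-\dfrac{\sigma^4}{4ab^2}e^{-bt},\quad a\neq0,\ b>0,&\mbox{if }|p_1-p_0|>\sigma^2,\\[2mm]
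p_0+(p_1-p_0)t,&\mbox{if }|p_1-p_0|=\sigma^2,\\[1mm]
\dfrac{\sigma^2}{\omega}\cos(\omega t+\theta),\quad 0<\omega<\pi,\ |\theta|<\dfrac\pi2,&\mbox{if }|p_1-p_0|<\sigma^2.
\end{cases}
\]
\end{prop}

\begin{proof}
For $\kappa>-\pi^2$, let $u$ solve $\ddot u=\kappa u$ with $u_0=0$ and $\dot u_0=1$. Thus $u_t$ is $\sinh(bt)/b$, $t$ or $\sin(\omega t)/\omega$, according as $\kappa=b^2$, $0$ or $-\omega^2$. It is positive on $(0,1]$, so
\[
p_t=(p_0u_{1-t}+p_1u_t)/u_1
\]
is a positive solution of $\ddot p=\kappa p$ with the given endpoints. The quantity $\dot p^2-p\ddot p=\dot p^2-\kappa p^2$ is constant in $t$. Evaluating it at $t=0$ and using $\dot u^2-\kappa u^2=1$ gives its value,
\[
e(\kappa)=\frac{p_0^2+p_1^2-2p_0p_1\dot u_1}{u_1^2}.
\]
This continuous function tends to $+\infty$ as $\kappa\downarrow-\pi^2$, equals $(p_1-p_0)^2$ at $\kappa=0$, and is negative for large $\kappa$. Hence $e(\kappa)=\sigma^4$ for some $\kappa$ with the same sign as $|p_1-p_0|-\sigma^2$. For this $\kappa$, the path $p$ satisfies \eqref{eq:second}, so it is the unique minimizer by Proposition \ref{prop:info}.

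If $\kappa=b^2>0$, then $p_t=ae^{bt}+ce^{-bt}$ and $\sigma^4=\dot p^2-\kappa p^2=-4ab^2c$. If $\kappa=0$, then $p$ is affine. If $\kappa=-\omega^2<0$, then $p_t=r\cos(\omega t+\theta)$, where $p_0>0$ lets us take $r>0$ and $|\theta|<\pi/2$, and $\sigma^4=r^2\omega^2$.
\end{proof}

\begin{remark}
The hypothesis of Proposition \ref{prop:info} can in fact be met for all $n$, $\sigma$ and $P_0,P_1\in\mS^n_{++}$, so \eqref{eq:P} and \eqref{eq:Pi} always characterize the minimizer. This goes beyond \cite{Ning} and is not needed above. It follows from the usual direct method.

For a path $Q$ and $\bx\ne0$, we have $|\frac{d}{dt}\log\bx'Q\bx|\le\|Q^{-1/2}\dot QQ^{-1/2}\|$, whence $e^{-\sqrt{J(Q)}}P_0\preceq Q_t\preceq e^{\sqrt{J(Q)}}P_0$. A minimizing sequence for $J$ is therefore bounded in $H^1$, and a subsequence converges uniformly, and weakly in $H^1$, to a path $P$. Along it, $Q^{-1/2}\dot QQ^{-1/2}$ converges weakly in $L^2$ to $P^{-1/2}\dot PP^{-1/2}$, so $P$ minimizes $J$.

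Let $Z$ be smooth, symmetric and zero at $t=0,1$, and take $L=ZP^{-1}$. Then $e^{sL}P$ is a path for every real $s$. With $W=P^{-1}\dot PP^{-1}$, formula \eqref{eq:first} at $s=0$ gives
\[
\int_0^1\trace\left(W\dot Z-(WPW+\sigma^4P^{-3})Z\right)dt=0.
\]
So $(P,W)$ is an absolutely continuous, hence smooth, solution of $\dot P=PWP$ and $\dot W=-WPW-\sigma^4P^{-3}$. Consequently $\frac{d}{dt}(\dot PP^{-1})=\frac{d}{dt}(PW)=-\sigma^4P^{-2}$, which is \eqref{eq:second}.
\end{remark}

\section{Weighted-least-squares based covariance paths}\label{sec:wls}

The equations proposed for $\f^{\rm wls}_\epsilon$ in \cite[Prop.~4]{Ning} are those obtained by eliminating $A$ from \eqref{eq:cov} and
\begin{align}\label{eq:wls}
A=-\frac12(\Pi P+P\Pi)+\frac1{2\epsilon}(P\Pi-\Pi P),\qquad \dot\Pi=-\Pi A-A'\Pi.
\end{align}
The Hamiltonian calculation there identifies them as necessary conditions. For completeness, we verify this directly.

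\begin{prop}\label{prop:wls}
Let $P_0,P_1\in\mS^n_{++}$, $\sigma\in\mR$ and $\epsilon>0$. Every minimizer $(P,A)$ of \eqref{eq:prob} for $\f^{\rm wls}_\epsilon$ satisfies \eqref{eq:wls} almost everywhere, for some absolutely continuous $\Pi:[0,1]\to\mS^n$.
\end{prop}

\begin{proof}
Put $\Pi=-(A_{\rm s}+\epsilon A_{\rm a})P^{-1}$. The derivative of $\f^{\rm wls}_\epsilon$ at $A$ in a direction $YP^{-1}$ is $-2\trace(\Pi'Y)$. For every bounded skew-symmetric $Y$, the pair $(P,A+sYP^{-1})$ is admissible. Hence $\Pi$ is symmetric, and the symmetric and skew-symmetric parts of $-\Pi P$ give the formula for $A$.

Now let $Z$ be smooth, symmetric and zero at $t=0,1$, and put $Y=\dot Z-AZ-ZA'$. The pair $(P+sZ,\,A+\frac s2Y(P+sZ)^{-1})$ is admissible for small $|s|$, so $\int_0^1\trace(\Pi Y)\,dt=0$. This is the weak form of $\dot\Pi=-\Pi A-A'\Pi$, whose right side is integrable.
\end{proof}

\section{Example}\label{sec:example}

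The statement of \cite[Prop.~4]{Ning} also calls every solution of these equations with the given endpoints optimal, although the examples in that paper speak only of local optima. Global optimality fails in dimension two, for every $\epsilon,\sigma>0$ and suitable endpoints. Adapting the rotation in \cite[Sec.~V-B]{Ning}, take
\[
P_0=\begin{bmatrix}\lambda&0\\0&1\end{bmatrix},\qquad
P_1=\begin{bmatrix}1+\sigma^2&0\\0&\lambda+\sigma^2\end{bmatrix},\qquad
\lambda>(1+\sigma^2)e^{\pi\sqrt{2\epsilon}}.
\]
Applying the construction in Proposition \ref{prop:scalar} to each diagonal entry gives diagonal $P,\Pi$ that solve \eqref{eq:P} and \eqref{eq:Pi} with these endpoints. They commute, so they also solve \eqref{eq:cov} and \eqref{eq:wls}, with $A=-P\Pi$. The first diagonal entries $p$ of $P$ and $\alpha$ of $A$ satisfy $-2\alpha=(\sigma^2-\dot p)/p\ge-\dot p/p$. The cost is therefore at least
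\[
\left(\int_0^1\alpha\,dt\right)^2\ge\frac14\log^2\frac{\lambda}{1+\sigma^2}>\frac{\epsilon\pi^2}{2}.
\]
On the other hand, the pair
\[
B=\frac\pi2\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad Q_t=e^{Bt}P_0e^{B't}+\sigma^2tI
\]
is admissible and has cost exactly $\epsilon\pi^2/2$.

\section{Discussion and conclusion}\label{sec:discussion}

The functional $J$ is the Fisher-Rao energy plus the integral of the potential $\sigma^4\trace P^{-2}$. Once \eqref{eq:split} is known, Proposition \ref{prop:info} could also be assembled from general theory. That route needs the second variation formula for the energy \cite{ES}, \cite[Prop.~1.4]{GLM}, the connection and nonpositive curvature of $\mS^n_{++}$, and the geodesic convexity of the potential, a property of the kind studied in \cite{SH}. The cancellation in \eqref{eq:key} and the resulting three squares in \eqref{eq:squares} replace all of these. They also give uniqueness, which is why the scalar case reduces to finding one root of one function.

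For $\f^{\rm wls}$, the example shows that the differential equations alone cannot certify a global minimum beyond the scalar case. Which of their solutions is optimal is not settled here.

\end{document}
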